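\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Ex}[Lem]{Example}
\newtheorem{Prob}[Lem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Phase Retrieval between Generic and Complete Identifiability,\\ and Explicit Inversion outside a Subspace}
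\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many Hermitian measurements, of unrestricted rank, are needed to identify all signals in $\CC^n$ except for a set of real codimension $c$. The answer is $2n+c-O(\log n)$ over the whole range from generic signals to all signals. Our upper and lower bounds depend on the binary digits of $n-1$ and $\lceil c/2\rceil-1$. They give the exact number for all $c\le 6$, and for every $c$ in infinitely many dimensions. In particular, the largest codimension attainable with the minimal number of $2n-1$ measurements is two for odd $n$ and four for even $n$. The same holds for $2n$ positive semidefinite measurements. The upper bounds come from explicit measurements with a deterministic inversion formula. Partial results are given for real signals.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $z\in\CC^n$, up to a global phase, given the values $z^*A_iz$ of $k$ known Hermitian forms. Positive semidefinite forms describe intensities $\|P_iz\|^2$, as well as the outcome probabilities in the tomography of pure quantum states. How large $k$ must be depends on how many signals one is prepared to lose, and two extreme cases have been studied in detail.

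If no signal may be lost, then $4n-4$ generic rank-one measurements suffice \cite{CEHV}. For Hermitian matrices of any rank the minimal number is $4n-O(\log n)$, by work of Heinosaari, Mazzarella and Wolf \cite{HMW} and of Wang and Xu \cite{WX}. If a null set may be lost, then $2n$ positive semidefinite measurements suffice \cite{FSC,Fin,BCE}, and Xu \cite{Xu} recently proved that fewer never do. Kir\'aly and Ehler \cite[Section~2.7]{KE} observed that special indefinite measurements beat the generic threshold: $2n-1$ of them identify every complex signal with non-zero first coordinate, and $n$ do so in the real case. See also \cite{HRWX}. Their complex example, like the positive one in \cite{FSC}, loses a set of real codimension two.

These examples, together with the transition range between the two thresholds considered in \cite{KE}, suggest three questions:
\begin{description}
\item[(1)] How small can the set of lost signals be made without adding a measurement to the examples?
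\item[(2)] How many measurements are needed to confine the lost signals to a set of codimension $c$?
\item[(3)] In the examples, giving up genericity saves one measurement. How many can it save inside the transition range?
\end{description}

For complex signals, we answer (1) exactly in Theorem~\ref{Thm:threshold}: the example of \cite{KE} is optimal for odd $n$, while for even $n$ its codimension can be doubled and no more. Theorem~\ref{Thm:main} answers (2) up to an additive term of at most $2\log_2n+2$, and Theorem~\ref{Thm:exact} gives the exact value in many cases. For (3), Theorem~\ref{Thm:generic} shows that the saving is at most $2\log_2 n+4$, and that it reaches $\log_2n+2$ when $n\ge 8$ is a power of two. For real signals, Theorem~\ref{Thm:real} answers (1) unless $4$ divides $n$, and gives partial answers to (2).

\subsection*{A short note on methods and scope}

Our lower bounds apply the integrality method of Atiyah and Hirzebruch \cite{AH} and Mayer \cite{May}, which entered phase retrieval in \cite{HMW}, to a subspace that avoids the lost signals. The intersection argument in Lemma~\ref{Lem:euler} extends the degree argument of \cite{Xu}.

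Our construction starts from polynomial multiplication, a classical source of nonsingular bilinear maps whose use for all signals goes through sums along anti-diagonals, cf.~\cite{HMW,WX}. The idea of saving one coordinate per binary digit is due to Milgram \cite{Mil}, and Lam \cite{Lam} extended it to factors of different dimensions. In our problem, such a bilinear map would only control the derivative of the measurements along one subspace. The main new step is a truncated system of measurements which retains the saving and can be inverted globally on the complement of a subspace.

At the two ends of the range we do not improve on what is known. For all signals, our upper bound is that of \cite{HMW,WX}, and the lower bound in \cite{WX} is slightly stronger than ours. Our lower bounds hold for measurements of every rank, but we make no claim that the upper bounds can be reached with rank one.

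\section{The Size of the Failure Set}

\subsection{Failure Sets and Intermediate Thresholds}

Throughout, $n\ge 2$, dimensions are real dimensions, and $\iota$ is the imaginary unit.

\begin{Def}
A \emph{measurement regime} is a tuple $A=(A_1,\dots,A_k)$ of Hermitian $n\times n$ matrices, with forward map
$$\phi_A:\CC^n\to\RR^k,\quad z\mapsto (z^*A_1z,\dots,z^*A_kz).$$
It is \emph{positive} if all $A_i$ are positive semidefinite. A signal $z$ is \emph{identifiable} if every $y\in\CC^n$ with $\phi_A(y)=\phi_A(z)$ satisfies $yy^*=zz^*$. The remaining signals form the \emph{failure set} $\calE_A$.
\end{Def}

An identifiable signal is thus distinguished from all other signals, including those in $\calE_A$. The set $\calE_A$ is semialgebraic and invariant under non-zero complex scalars. We put $\codim\calE_A=2n-\dim\calE_A$, and give the empty set codimension $2n$.

\begin{Prob}
For $1\le c\le 2n$, determine the least size $\kappa(n,c)$ of a regime with $\codim\calE_A\ge c$, and the least size $\kappa^+(n,c)$ of a positive such regime.
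\end{Prob}

The case $c=1$ concerns generic signals, and $c=2n$ concerns all signals. Both numbers are non-decreasing in $c$. Moreover,
\begin{equation}\label{eq:plus}
\kappa(n,c)\le\kappa^+(n,c)\le\kappa(n,c)+1,
\end{equation}
because the regime $(I,A_1+\lambda I,\dots,A_k+\lambda I)$ is positive for large $\lambda$ and determines $\phi_A$.

\begin{Not}
For integers $a,b\ge0$, let $\mu(a,b)$ be the number of positions at which both have the binary digit $1$. Let $\gamma(a,b)$ be the number of carries in the binary addition of $a$ and $b$. By Kummer's theorem, $\gamma(a,b)$ is the exponent of $2$ in $\binom{a+b}{b}$. For $a+b\ge1$ we have $\mu(a,b)\le\gamma(a,b)\le\log_2(a+b)$, and $\mu(a,b)=0$ if and only if $\gamma(a,b)=0$.
\end{Not}

\subsection{Obstructions to Small Failure Sets}

A small failure set misses a large subspace, and over that subspace the measurements produce a vector bundle of small rank. We write $\calL$ for the dual of the tautological line bundle on $\CP^j$, and $\xi=c_1(\calL)$. The topological facts that we use are stated in Appendix~\ref{app}.

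\begin{Lem}\label{Lem:normal}
Let $0\le j\le n-1$ and $\codim\calE_A>2j$. Then there is a linear subspace $B\cong\CP^j$ of $\CP^{n-1}$ such that every $x$ with $[x]\in B$ is identifiable and satisfies $\ker d_x\phi_A=\RR\,\iota x$. In particular, $s:=k-(2n-1)\ge0$. The cokernels of $d_x\phi_A$ form a real vector bundle $\calN$ of rank $s$ on $B$, and $\calN\oplus\calL^{\oplus n}$ is a trivial real bundle.
\end{Lem}

\begin{proof}
The Euclidean closure $\overline{\calE_A}$ has the same dimension as $\calE_A$. It defines a semialgebraic subset $F\subseteq\CP^{n-1}$ which is empty or has codimension greater than $2j$. Fix a linear $\CP^j$. The pairs $(U,p)\in \mathrm{U}(n)\times\CP^j$ with $Up\in F$ form a set of dimension less than $\dim \mathrm{U}(n)$. Hence some unitary translate $B$ of $\CP^j$ misses $F$.

Let $[x]\in B$ and suppose that $d_x\phi_A(w)=(2\re x^*A_iw)_i$ vanishes. Then $\phi_A(x+tw)=\phi_A(x-tw)$ for all real $t$. For small $t\ne0$ the signal $x+tw$ is identifiable, so
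$$0=(x+tw)(x+tw)^*-(x-tw)(x-tw)^*=2t\,(xw^*+wx^*).$$
This forces $w\in\RR\,\iota x$. Conversely, $\iota x$ lies in the kernel.

The fiber of $\calL^{\oplus n}$ at $[x]$ consists of the complex linear maps $T:\CC x\to\CC^n$. Send $T$ to $d_x\phi_A(Tx)$, where $\|x\|=1$. The result does not depend on the phase of $x$, so this is a bundle map $\calL^{\oplus n}\to B\times\RR^k$. Its kernel is the trivial real line bundle spanned by $\iota$ times the inclusion, and its cokernel is $\calN$. Therefore $\calN\oplus\calL^{\oplus n}\cong B\times\RR^{k+1}$.
\end{proof}

As $B$ is simply connected, $\calN$ is orientable. Positivity imposes one more condition on it.

\begin{Lem}\label{Lem:euler}
In Lemma~\ref{Lem:normal}, assume that $A$ is positive and that $s=2q$ is even. Then $q>0$, and the Euler class of $\calN$ vanishes.
\end{Lem}

\begin{proof}
The matrix $\sum_iA_i$ is positive definite, since a common kernel vector of the $A_i$ would leave no signal identifiable. So there is a smooth map
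$$f:\CP^{n-1}\to D:=\Big\{b\in\RR^k:\sum_ib_i=1\Big\},\qquad [z]\mapsto\phi_A(z)\Big/\sum_iz^*A_iz .$$
Let $[x]\in B$. If $f([z])=f([x])$, then a multiple of $z$ has the same measurements as $x$, whence $[z]=[x]$. Since $d_x\phi_A(x)=2\phi_A(x)$, Lemma~\ref{Lem:normal} also shows that $f$ is an immersion at $[x]$, with normal space $\calN_{[x]}$. Thus $f$ embeds an open neighborhood of $B$, and the image of the complement of that neighborhood is a compact set disjoint from $f(B)$.

If $q=0$, then $f([x])$ is a regular value with one preimage, so $f$ has degree $\pm1$. This is impossible because $f$ is not surjective. If $q>j$, the Euler class lies in a zero group.

For $1\le q\le j$, take a linear $B'\cong\CP^q$ in $B$ and a section $\zeta$ of $\calN|_{B'}$ transverse to zero, regarded as a normal vector field. By the tubular neighborhood theorem, for small $\delta>0$ the map $f+\delta\zeta:B'\to D$ meets $f$ exactly at the zeros of $\zeta$, and transversally. The intersection number is, up to sign, the Euler class evaluated on $B'$. Now $B'$ and $\CP^{n-1}$ are closed oriented manifolds whose dimensions add up to $\dim D=k-1$. Their intersection number in the affine space $D$ is zero, as a translation separates them. Since $B'$ generates $H_{2q}(B;\ZZ)$, the Euler class vanishes.
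\end{proof}

\begin{Prop}\label{Prop:lower}
Let $0\le j\le n-1$, $\codim\calE_A>2j$ and $s=k-(2n-1)$. Then:
\begin{description}
\item[(i)] $s\ge 2j-2\gamma(n-1,j)$.
\item[(ii)] If $A$ is positive, then $s\ge 2j-2\gamma(n-1,j)+1$.
\item[(iii)] If $j\ge2$, then $s\ge3$.
\end{description}
\end{Prop}

\begin{proof}
Put $q=\fl{s/2}$, $\gamma=\gamma(n-1,j)$ and $\theta=e^\xi-1$. By Lemma~\ref{Lem:normal}, the class $-n\xi$ reduces to $w_2(\calN)$, and the total Pontryagin class of $\calN$ is $(1+\xi^2)^{-n}$. Proposition~\ref{Prop:spin} gives a complex vector bundle $\Delta$ on $B$ with
$$\ch\Delta=2^q\,e^{-n\xi/2}\cosh(\xi/2)^{-n}=2^q\,(1+\theta/2)^{-n}.$$
The coefficient of $\theta^j$ is $\pm2^{q-j}\binom{n-1+j}{j}$. It is an integer by Proposition~\ref{Prop:K}, so $q\ge j-\gamma$. This proves (i), and also (ii) for odd $s$.

If $A$ is positive and $s$ is even, then Lemma~\ref{Lem:euler} and Proposition~\ref{Prop:spin} show that $\frac12\ch\Delta$ is again the Chern character of a bundle. Hence $q-1\ge j-\gamma$, which completes (ii).

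For (iii), suppose that $s\le2$. An orientable bundle of such rank is trivial or a complex line bundle, so $p_1(\calN)=a^2\xi^2$ for an integer $a$. But $p_1(\calN)=-n\xi^2$, and $\xi^2$ has infinite order when $j\ge2$.
\end{proof}

\subsection{Thresholds for Complex Signals}

The upper bounds rest on the following statement, which is proved in Section~\ref{sec:inv}.

\begin{Prop}\label{Prop:upper}
Let $d\in\{1,2\}$, $0\le J\le H$ and $n=d(H+1)$. Write signals as $z=(z_0,\dots,z_H)$ with $z_a\in\CC^d$. There is an explicit regime of
$$2n-1+2dJ-\mu(H,J)$$
measurements for which every signal with $(z_0,\dots,z_J)\ne0$ is identifiable.
\end{Prop}

\begin{Thm}\label{Thm:main}
Let $1\le c\le2n$ and $j=\lceil c/2\rceil-1$. Write $\mu=\mu(n-1,j)$ and $\gamma=\gamma(n-1,j)$. Let $\varepsilon=1$ if $n-1$ and $j$ are both odd, and $\varepsilon=0$ otherwise. Then
\begin{align*}
2n-1+2j-2\gamma\;&\le\;\kappa(n,c)\;\le\;2n-1+2j-\mu-\varepsilon,\\
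2n+2j-2\gamma\;&\le\;\kappa^+(n,c)\;\le\;2n+2j-\mu-\varepsilon .
\end{align*}
\end{Thm}

\begin{proof}
Since $c>2j$, the lower bounds are Proposition~\ref{Prop:lower}~(i) and (ii).

If $\varepsilon=0$, use Proposition~\ref{Prop:upper} with $d=1$, $H=n-1$ and $J=j$. If $\varepsilon=1$, use it with $d=2$, $n-1=2H+1$ and $j=2J+1$, so that $2dJ=2j-2$ and $\mu(H,J)=\mu-1$. In either case there are $2n-1+2j-\mu-\varepsilon$ measurements, and the failure set lies in a subspace of codimension $2d(J+1)=2j+2\ge c$. The positive case follows from \eqref{eq:plus}.
\end{proof}

As $\gamma<\log_2n+1$, this answers question (2) up to a logarithmic term. Often there is no gap at all:

\begin{Thm}\label{Thm:exact}
Keep the notation of Theorem~\ref{Thm:main}.
\begin{description}
\item[(i)] The equality $\kappa(n,c)=2n-1+2j$ holds if and only if $\binom{n-1+j}{j}$ is odd. The same is true of the equality $\kappa^+(n,c)=2n+2j$.
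\item[(ii)] If $n-1$ and $j$ are odd and have no other binary digit $1$ in common, then $\kappa(n,c)=2n-3+2j$ and $\kappa^+(n,c)=2n-2+2j$.
\item[(iii)] For $c\le\min(6,2n)$, the excess $\kappa(n,c)-(2n-1)$ is as follows:
$$\begin{array}{c|cccc}
n \bmod 4&0&1&2&3\\\hline
c=1,2&0&0&0&0\\
c=3,4&0&2&0&2\\
c=5,6&3&4&4&3
\end{array}$$
\end{description}
\end{Thm}

\begin{proof}
(i) If the binomial coefficient is odd, then $\gamma=\mu=\varepsilon=0$ and the bounds in Theorem~\ref{Thm:main} agree. If it is even, then $\mu\ge1$ and the upper bounds are smaller than the stated values.

(ii) Here $\mu=\varepsilon=1$, which gives the upper bounds. Since $\mu(n-1,j-1)=0$, the lower bounds follow from (i), applied to the codimension $2j<c$.

(iii) Parts (i) and (ii) cover all entries except the two equal to $3$. For these, $j=2$ and $\mu=1$. The excess is at most $3$ by Theorem~\ref{Thm:main}, and at least $3$ by Proposition~\ref{Prop:lower}~(iii).
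\end{proof}

For fixed $c$, part (i) applies whenever $n-1$ is divisible by a power of two exceeding $j$. If $n-1$ is itself a power of two, it applies to all $c\le2n-2$.

We can now say how far the complex example of \cite{KE} can be improved.

\begin{Thm}\label{Thm:threshold}
Among all regimes of $2n-1$ Hermitian measurements on $\CC^n$, the largest codimension of the failure set is $2$ if $n$ is odd, and $4$ if $n$ is even. The maximum is the same for $2n$ Hermitian measurements, and for $2n$ positive semidefinite measurements.
\end{Thm}

\begin{proof}
By Theorem~\ref{Thm:exact}~(iii) and \eqref{eq:plus}, these codimensions are attained in all three classes. The same table shows that any larger codimension needs at least $2n+1$ measurements. For $n=2$, codimension $4$ already means an empty failure set.
\end{proof}

This settles question (1) for complex signals. For even $n$, an optimal regime is short enough to write down directly.

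\begin{Ex}\label{Ex:pauli}
The Pauli matrices
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_2=\begin{pmatrix}0&-\iota\\\iota&0\end{pmatrix},\quad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$
satisfy, for $u\in\CC^2$, the identities of the Hopf map:
\begin{equation}\label{eq:pauli}
(u^*u)^2=\sum_{p=1}^3(u^*\sigma_pu)^2,\qquad 2uu^*=(u^*u)I+\sum_{p=1}^3(u^*\sigma_pu)\,\sigma_p .
\end{equation}
Split $z$ into blocks $z_0,\dots,z_{n/2-1}\in\CC^2$, and take the $2n-1$ measurements
$$z_0^*\sigma_pz_0,\qquad b_{a,p}=\re z_0^*\sigma_pz_a,\qquad b_{a,0}=\im z_0^*z_a\qquad(p=1,2,3;\ a\ge1).$$
The first three determine $z_0$ up to phase, by \eqref{eq:pauli}. If $z_0\ne0$, the vectors $\iota z_0,\sigma_1z_0,\sigma_2z_0,\sigma_3z_0$ form an orthogonal basis of $\CC^2=\RR^4$, so
$$z_a=\|z_0\|^{-2}\,(\iota b_{a,0}I+b_{a,1}\sigma_1+b_{a,2}\sigma_2+b_{a,3}\sigma_3)\,z_0 .$$
Only signals with $z_0=0$ can be lost.
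\end{Ex}

\subsection{Thresholds for Real Signals}

For $1\le c\le n$, define $\kappa_\RR(n,c)$ in the same way for real symmetric matrices and signals in $\RR^n$ up to sign, giving the empty set codimension $n$. Our result here is less complete. Its lower bound is the classical condition of Hopf and Stiefel \cite{Hopf}.

\begin{Thm}\label{Thm:real}
We have
$$n+\max\{i<c:\mu(n-1,i)=0\}\;\le\;\kappa_\RR(n,c)\;\le\;n+c-1,$$
and $\kappa_\RR(n,c)\le n+c-2$ if $n$ and $c$ are even. In particular, the largest codimension of the failure set of $n$ real symmetric measurements is $1$ for odd $n$, and $2$ for $n\equiv2\pmod4$.
\end{Thm}

\begin{proof}
Identify $z$ with $z(t)=\sum_{a<n}z_at^a$, and measure the first $n+c-1$ coefficients of $z(t)^2$. Suppose that $z=t^vu$ with $u(0)\ne0$ and $v<c$. The measurements determine $v$, and $u^2$ modulo $t^{n+c-1-2v}$. Taking a power series square root gives $\pm u$ to the same order. Since $n+c-1-2v\ge n-v$, this gives $\pm z$. For even $n$ and $c$, the same argument with $n/2$ complex coefficients and $v<c/2$ uses $n+c-2$ real measurements.

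For the lower bound, repeat the proof of Lemma~\ref{Lem:normal} over $\RR$. It yields a linear $\mathbb{RP}^{c-1}$ along which $d_x\phi_A$ is injective, because $xw^\top+wx^\top=0$ now forces $w=0$. The cokernel bundle has rank $k-n$ and total Stiefel--Whitney class $(1+a)^{-n}$, where $a$ is the first Stiefel--Whitney class of the tautological bundle. Its $i$-th class is non-zero if $i<c$ and $\binom{n-1+i}{i}$ is odd, and then $k-n\ge i$.

For the last assertion, take $i=1$ if $n$ is odd and $i=2$ if $n\equiv 2\pmod 4$.
\end{proof}

If $4$ divides $n$, we do not know whether $n$ real measurements can achieve codimension three.

\subsection{How Much Non-Generic Measurements Can Save}

We return to complex signals. A statement holds for a \emph{generic} regime if it holds outside a semialgebraic set of smaller dimension in the space of all $k$-tuples of Hermitian matrices.

\begin{Lem}\label{Lem:generic}
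For $s\ge0$, the failure set of a generic regime of $2n-1+s$ measurements is empty or has codimension exactly $s$.
\end{Lem}

\begin{proof}
The set $\calS=\{zz^*:z\ne0\}$ is a manifold of dimension $N=2n-1$. Regard $A$ as the linear map $Z\mapsto(\operatorname{Tr}A_iZ)_i$. The rays of $\calS$ form a family of dimension $N-1<k$, so a generic $A$ vanishes nowhere on $\calS$. Its failure set therefore comes from the linearly independent pairs $(Z,Z')\in\calS^2$ with $A(Z)=A(Z')$.

The triples $(A,Z,Z')$ of this kind form a vector bundle $X$ over the independent pairs. By Sard's theorem, for generic $A$ the fiber $X_A$ is empty or a manifold of pure dimension $2N-k=N-s$.

Let $X'\subseteq X$ be the set where $A$ is not injective on the tangent space $T_{Z'}\calS$. Since $Z-Z'\notin T_{Z'}\calS$ and $k\ge N$, this is a proper algebraic condition on $A$ for each pair $(Z,Z')$. Thus $\dim X'<\dim X$, and $\dim X'_A<N-s$ for generic $A$. On $X_A\setminus X'_A$ the projection to $Z$ is an immersion. Hence the image of a non-empty $X_A$ in $\calS$ has dimension exactly $N-s$. Restoring the phase gives $\dim\calE_A=2n-s$.
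\end{proof}

\begin{Thm}\label{Thm:generic}
Let $\alpha$ be the number of binary digits $1$ in $n-1$, and let $1\le c\le 2n$.
\begin{description}
\item[(i)] A generic regime of $k\ge2n-1+c$ measurements has $\codim\calE_A\ge c$. If $c\le2n-2-2\alpha$, a generic regime of fewer measurements does not.
\item[(ii)] The difference $2n-1+c-\kappa(n,c)$ lies between $1$ and $2\log_2n+4$.
\item[(iii)] If $n\ge8$ is a power of two and $c=n$, then generic regimes need at least $\log_2n+2$ more measurements than the best regime.
\end{description}
\end{Thm}

\begin{proof}
(i) Sufficiency follows from Lemma~\ref{Lem:generic}. Fewer than $2n-1$ measurements give codimension zero by Lemma~\ref{Lem:normal}. If $2n-1\le k\le2n-2+c$ and $c\le 2n-2-2\alpha$, then $k<4n-3-2\alpha\le\kappa(n,2n)$ by Theorem~\ref{Thm:main}. So the failure set is non-empty, and its codimension is $k-(2n-1)<c$.

(ii) By Theorem~\ref{Thm:main}, the difference lies between $c-2j+\mu+\varepsilon$ and $c-2j+2\gamma$, where $c-2j\in\{1,2\}$.

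(iii) Here $\alpha=\log_2n$ and $n\le2n-2-2\alpha$, so (i) applies. Moreover $c-2j=2$, $\mu=\log_2n-1$ and $\varepsilon=1$.
\end{proof}

This answers question (3), up to a factor of two when $n\ge 8$ is a power of two.

\section{Deterministic Inversion outside a Subspace}\label{sec:inv}

This section proves Proposition~\ref{Prop:upper}. We view the signal as the polynomial $z(t)=\sum_az_at^a$ with coefficients in $\CC^d$, where $z_a=0$ for $a>H$. Conjugation of a power series acts on its coefficients only, and $[t^m]$ extracts a coefficient.

A first group of measurements will determine $z(t)$ up to a factor $e^{\iota\psi(t)}$, with $\psi$ a real power series. A second group will determine the coefficients $\psi_\ell$, first for odd $\ell$, then for $\ell\equiv2\pmod4$, and so on.

\subsection{The Measurements}

\begin{Not}
For $i\ge0$ put $M_i=\fl{H/2^i}+\fl{J/2^i}$, and let $M=M_0=H+J$. A pair $(a,b)$ of non-negative integers is \emph{$r$-admissible} if
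$$\fl{a/2^i}+\fl{b/2^i}\le M_i\quad\text{for all }0\le i\le r.$$
This property is symmetric in $a$ and $b$, and it persists when $a$, $b$ or $r$ is decreased.
\end{Not}

Let $\Sigma_1=\{1\}$ and $\Sigma_2=\{\sigma_1,\sigma_2,\sigma_3\}$. The \emph{magnitude measurements} are the $(2d-1)(M+1)$ Hermitian forms
\begin{equation}\label{eq:mag}
[t^m]\;z(t)^*\sigma z(t),\qquad \sigma\in\Sigma_d,\quad0\le m\le M.
\end{equation}

For $r\ge0$, a residue $0\le\rho<2^r$ and a power series $x(t)$ with coefficients in $\CC^d$, put $x^{(r,\rho)}(\tau)=\sum_{p\ge0}x_{\rho+2^rp}\,\tau^p$. For odd $m\ge1$ define
\begin{equation}\label{eq:omega}
\omega_{r,m,\rho}(x)=\im\,[\tau^m]\;x^{(r,\rho)}(-\tau)^*\,x^{(r,\rho)}(\tau)=\im\sum_{p+q=m}(-1)^p\,x_{\rho+2^rp}^*\,x_{\rho+2^rq}.
\end{equation}
Every index pair $(a,b)$ in this sum satisfies $\fl{a/2^i}+\fl{b/2^i}=2\fl{\rho/2^i}+2^{r-i}m$ for $i\le r$. So either all these pairs are $r$-admissible, or none is. Let $R_{r,m}$ be the set of residues $\rho$ for which they are. The \emph{phase measurements} are the Hermitian forms
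\begin{equation}\label{eq:phase}
\Omega_{r,m}(z)=\sum_{\rho\in R_{r,m}}\omega_{r,m,\rho}(z),\qquad r\ge0,\quad m\text{ odd},\quad 1\le m\le M_r .
\end{equation}

\begin{Lem}\label{Lem:count}
Together, \eqref{eq:mag} and \eqref{eq:phase} are $2n-1+2dJ-\mu(H,J)$ measurements.
\end{Lem}

\begin{proof}
Let $H_r$ and $J_r$ be the binary digits of $H$ and $J$ at position $r$. From $M_r=2M_{r+1}+H_r+J_r$ we get $\fl{M_r/2}=M_{r+1}+H_rJ_r$. The number of odd $m\le M_r$ is therefore $M_r-M_{r+1}-H_rJ_r$. Summing over $r$ gives $M-\mu(H,J)$ phase measurements. The total is $2d(M+1)-1-\mu(H,J)$, and $d(M+1)=n+dJ$.
\end{proof}

\subsection{The Inversion Formula}

Let $z$ be a signal whose first non-zero block $z_v$ has index $v\le J$. Put $L=M-2v$, so that $L\ge H-v\ge0$.

\begin{Lem}\label{Lem:mag}
From the magnitude measurements of $z$ one can compute $v$ and a polynomial $g(t)$ with coefficients in $\CC^d$ and $g(0)\ne0$, with the following property. Every signal $y$ with the same magnitude measurements satisfies, after multiplication by a constant phase,
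\begin{equation}\label{eq:form}
y(t)\equiv t^vg(t)\,e^{\iota\psi(t)}\pmod{t^{v+L+1}}
\end{equation}
for some real polynomial $\psi(t)=\sum_{\ell=1}^L\psi_\ell t^\ell$.
\end{Lem}

\begin{proof}
For $u\in\CC^d$ we have $\sum_{\sigma\in\Sigma_d}(u^*\sigma u)^2=(u^*u)^2$. Hence the vector of series $(y(t)^*\sigma y(t))_\sigma$ vanishes at $t=0$ to exactly twice the order of $y$. As $2v\le M$, the measurements reveal $v$, and they force $y=t^vu(t)$ with $u(0)\ne0$. They also give each $u^*\sigma u$ modulo $t^{L+1}$.

The identities \eqref{eq:pauli} remain valid for power series. A real power series with positive constant term has a unique square root with positive constant term, and truncation commutes with taking this root. So for both values of $d$, the matrix series $uu^*$ is known modulo $t^{L+1}$.

Let $p$ be the first index for which the diagonal entry $u_p\bar u_p$ has non-zero constant term. Define $g$ as the truncation to degree $L$ of $u\,\bar u_p/\sqrt{u_p\bar u_p}$. It is computed from the $p$-th column of $uu^*$. Then $u\equiv gf \pmod{t^{L+1}}$, where $f=u_p/\sqrt{u_p\bar u_p}$. Since $f\bar f=1$, we have $|f(0)|=1$, and $\log(f/f(0))$ has purely imaginary coefficients. This is \eqref{eq:form}.
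\end{proof}

Write a positive integer as $\ell=2^re$ with $e$ odd, and call $r$ its \emph{level}. We say that $\ell$ is \emph{reachable} if $(v,v+\ell)$ is $r$-admissible. Every reachable $\ell$ is at most $L$. Every $\ell\le H-v$ is reachable, because then $v\le J$ and $v+\ell\le H$.

\begin{Lem}\label{Lem:phase}
Let $y$ satisfy \eqref{eq:form}. For every reachable $\ell$, the coefficient $\psi_\ell$ can be computed from $v$, $g$ and the phase measurements of $y$.
\end{Lem}

\begin{proof}
We use induction on the level, and within each level on $\ell$. Let $\ell=2^re$ be reachable, and put
$$V=\fl{v/2^r},\qquad\rho_0=v-2^rV,\qquad m=2V+e .$$
The $r$-admissible pair $(v,v+\ell)$ occurs in $\omega_{r,m,\rho_0}$, with $p=V$ and $q=V+e$. Hence $\rho_0\in R_{r,m}$ and $m\le M_r$, so $\Omega_{r,m}$ is one of the measurements.

\emph{Step 1: unknown coefficients of lower level do not enter.} Let $x=t^vg\,e^{\iota\psi}$ as a power series, and consider a term $x_a^*x_b$ of $\Omega_{r,m}(x)$. The pair $(a,b)$ is $r$-admissible. If $\min(a,b)<v$, the term vanishes for every $\psi$, and so does $y_a^*y_b$. Otherwise $a+b\le M$ gives $a,b\le v+L$, so the term equals $y_a^*y_b$. Thus $\Omega_{r,m}(y)=\Omega_{r,m}(x)$.

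In the second case, the term involves only coefficients $\psi_{\ell'}$ with $v+\ell'\le\max(a,b)$. Since also $v\le\min(a,b)$, the pair $(v,v+\ell')$ is $r$-admissible. If $\ell'$ has level less than $r$, it is therefore reachable. Consequently, we may replace all unreachable coefficients of level less than $r$ by zero without changing $\Omega_{r,m}(x)$.

\emph{Step 2: coefficients of higher level cancel.} After this replacement, $x(t)=w(t)\exp(\iota\chi(t^{2^r}))$, where
$$w(t)=t^vg(t)\exp\Big(\iota\sum_{\substack{\ell'\text{ reachable}\\\text{of level}<r}}\psi_{\ell'}t^{\ell'}\Big),\qquad\chi(\tau)=\sum_{1\le p\le L/2^r}\psi_{2^rp}\,\tau^p .$$
The series $w$ is known by induction. For every residue $\rho$ we have $x^{(r,\rho)}=w^{(r,\rho)}e^{\iota\chi}$. Substitution in \eqref{eq:omega} yields
$$\Omega_{r,m}(y)=\im\,[\tau^m]\;K(\tau)\,e^{\iota(\chi(\tau)-\chi(-\tau))},\qquad K(\tau)=\sum_{\rho\in R_{r,m}}w^{(r,\rho)}(-\tau)^*\,w^{(r,\rho)}(\tau).$$
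Here $K$ is known, and $\chi(\tau)-\chi(-\tau)=2\sum_{p\text{ odd}}\psi_{2^rp}\tau^p$ contains only coefficients of level exactly $r$.

\emph{Step 3: the remaining equation is linear in $\psi_\ell$.} Each $w^{(r,\rho)}$ is divisible by $\tau^V$. Hence $K(\tau)=(-1)^V\eta\,\tau^{2V}+O(\tau^{2V+1})$, where
$$\eta=\sum_{\rho\in R_{r,m}}\|w_{\rho+2^rV}\|^2\;\ge\;\|w_v\|^2=\|g(0)\|^2>0,$$
because $\rho_0\in R_{r,m}$. Since $m=2V+e$, the coefficients $\psi_{2^rp}$ with $p>e$ do not contribute, and $\psi_\ell$ contributes exactly $2(-1)^V\eta\,\psi_\ell$. We obtain
\begin{equation}\label{eq:inv}
\psi_\ell=\frac{(-1)^V}{2\eta}\bigg(\Omega_{r,m}(y)-\im\,[\tau^m]\;K(\tau)\exp\Big(2\iota\sum_{p<e,\ p\text{ odd}}\psi_{2^rp}\,\tau^p\Big)\bigg).
\end{equation}
The indices $2^rp$ on the right have level $r$ and are smaller than $\ell$. They are reachable, so their coefficients are known by induction.
\end{proof}

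\begin{proof}[Proof of Proposition~\ref{Prop:upper}]
The number of measurements is given by Lemma~\ref{Lem:count}. Let $(z_0,\dots,z_J)\neq0$, and let $y$ be any signal with the same measurements as $z$. By Lemma~\ref{Lem:mag}, both have the form \eqref{eq:form} up to phase, with the same $v$ and $g$. By Lemma~\ref{Lem:phase}, they also share $\psi_1,\dots,\psi_{H-v}$. So up to phase they agree modulo $t^{H+1}$, and both have degree at most $H$.
\end{proof}

The reconstruction thus consists of at most two power series square roots, followed by the recursion \eqref{eq:inv}.

\begin{thebibliography}{99}
\bibitem{Ati} M.~F. Atiyah. \emph{K-Theory}. Benjamin, 1967.
\bibitem{AH} M.~F. Atiyah and F.~Hirzebruch. Quelques th\'eor\`emes de non-plongement pour les vari\'et\'es diff\'erentiables. \emph{Bull. Soc. Math. France} 87 (1959), 383--396.
\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.
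\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering and C.~Vinzant. An algebraic characterization of injectivity in phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 38 (2015), 346--356.
\bibitem{Fin} J.~Finkelstein. Pure-state informationally complete and ``really'' complete measurements. \emph{Phys. Rev. A} 70 (2004), 052107.
\bibitem{FSC} S.~T. Flammia, A.~Silberfarb and C.~M. Caves. Minimal informationally complete measurements for pure states. \emph{Found. Phys.} 35 (2005), 1985--2006.
\bibitem{HMW} T.~Heinosaari, L.~Mazzarella and M.~M. Wolf. Quantum tomography under prior information. \emph{Comm. Math. Phys.} 318 (2013), 355--374.
\bibitem{Hopf} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra. \emph{Comment. Math. Helv.} 13 (1941), 219--239.
\bibitem{HRWX} M.~Huang, Y.~Rong, Y.~Wang and Z.~Xu. Almost everywhere generalized phase retrieval. \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 16--33.
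\bibitem{KE} F.~J. Kir\'aly and M.~Ehler. The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold. arXiv:1402.4053, 2014.
\bibitem{Lam} K.~Y. Lam. Construction of some nonsingular bilinear maps. \emph{Bol. Soc. Mat. Mexicana} 13 (1968), 88--94.
\bibitem{LM} H.~B. Lawson and M.-L. Michelsohn. \emph{Spin Geometry}. Princeton University Press, 1989.
\bibitem{May} K.~H. Mayer. Elliptische Differentialoperatoren und Ganzzahligkeitss\"atze f\"ur charakteristische Zahlen. \emph{Topology} 4 (1965), 295--313.
\bibitem{Mil} R.~J. Milgram. Immersing projective spaces. \emph{Ann. of Math.} 85 (1967), 473--482.
\bibitem{MS} J.~W. Milnor and J.~D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{WX} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.} 47 (2019), 423--446.
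\bibitem{Xu} Z.~Xu. The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003, 2026.
\end{thebibliography}

\appendix
\section{Topological Fundamentals}\label{app}

We use the basic properties of Stiefel--Whitney, Euler and Pontryagin classes from \cite{MS}. The ring $H^*(\CP^j;\ZZ)=\ZZ[\xi]/(\xi^{j+1})$ has no torsion, so the total Pontryagin class is multiplicative there, and $p(\calL)=1+\xi^2$. Two further standard results are needed.

\begin{Prop}[see \cite{Ati}]\label{Prop:K}
The ring $K(\CP^j)$ is generated by $\calL-1$, subject to $(\calL-1)^{j+1}=0$. Hence the Chern character of any complex vector bundle on $\CP^j$ has integer coordinates in the basis $1,\theta,\dots,\theta^j$ of $H^*(\CP^j;\mathbb{Q})$, where $\theta=e^\xi-1$.
\end{Prop}

\begin{Prop}[spinor bundles; see {\cite[Chapter~III and Appendix~D]{LM}} and \cite{May}]\label{Prop:spin}
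Let $\calN$ be an oriented real vector bundle of rank $2q$ or $2q+1$ on a compact manifold, and write formally $p(\calN)=\prod_{i=1}^q(1+y_i^2)$. Let $y$ be an integral cohomology class of degree two which reduces to $w_2(\calN)$. Then the spinor bundle $\Delta$ of a $\mathrm{Spin}^c$ structure with class $y$ is a complex vector bundle with
$$\ch\Delta=2^q\,e^{y/2}\prod_{i=1}^q\cosh(y_i/2).$$
If the rank is $2q>0$, then $\Delta=\Delta^+\oplus\Delta^-$, and $\ch\Delta^+-\ch\Delta^-$ is a multiple of the Euler class of $\calN$ in rational cohomology.
\end{Prop}

The class $\prod_i\cosh(y_i/2)$ is multiplicative for direct sums. It equals $1$ on trivial bundles and $\cosh(\xi/2)$ on $\calL$, so it equals $\cosh(\xi/2)^{-n}$ on the bundle $\calN$ of Lemma~\ref{Lem:normal}.

\end{document}
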